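# Does Gradient Extrapolation Average Out Noise? A Law of Large Numbers for the Vector Epsilon Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The AGE method for training GANs computes its lookahead step by applying the vector epsilon algorithm (VEA) to past stochastic gradients, partly in the expectation that this reduces their noise. VEA has no regularization, and it repeatedly inverts differences of noisy vectors. We show that it nevertheless obeys a law of large numbers. On $n$ observations in $\mathbb R^d$ with Gaussian noise, its error has exact order $n^{-1/2}$ in $L^p$ for every $p<d$, while its $d$-th moment is infinite for every window length. For a constant signal, isotropic noise and $d\ge3$, its mean squared error is at most $1+Cd^{-1/6}\log d$ times that of the sample mean, simultaneously for all window lengths.

## 1 Introduction

Gradient methods for generative adversarial networks tend to circle around an equilibrium. The extra-gradient method [12, 4] removes this behavior at the price of a second gradient evaluation. He, Zhao, Xi and Ho [9] avoid that price in their method AGE by extrapolating stored gradients with Wynn's vector epsilon algorithm [16]. They observe reduced variance during training and suggest that the extrapolated gradient carries less noise.

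This raises a basic question: *how good is VEA as a statistical estimator?* The algorithm was designed for exact sums of exponentials. It uses all $n$ observations with nothing left over for smoothing, its weights are unbounded, and the number of nested inversions grows with $n$. The classical stability theory [17, 15] treats small perturbations at a fixed order. It does not cover a window in which the differences consist of noise.

We answer the question for all window lengths and all dimensions. Our contributions are:

- A bound of the optimal order $n^{-1/2}$ on the error of VEA. It tolerates cycles, transients and additional dependent noise, and it includes the scalar Shanks transformation.
- The exact moment threshold. The $p$-th moment of the error is finite if and only if $p<d$.
- Efficiency in high dimension. As $d\to\infty$, VEA agrees with the sample mean to leading order, uniformly in the window length.

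**Outline:** Sec 2 gives the model and recalls VEA. Sec 3 develops two tools, Sec 4 states the results, and Sec 5 applies them. Proofs are in Secs A.1–A.4, and earlier work is discussed in Sec A.5.

## 2 Background

### 2.1 Extra-gradient with a noisy window

AGE replaces the gradient in the prediction step of extra-gradient by an extrapolation of the last $n=2k+1$ stored gradients, $k\ge1$. We model this window as

$$x_t=a_t+\sigma\xi_t\in\mathbb R^d,\qquad 0\le t<n, \tag{1}$$

where the $a_t$ are deterministic, $\sigma>0$, and the $\xi_t$ are independent $N(0,I_d)$ vectors. For a target $g\in\mathbb R^d$, the drift of the signal is measured by

$$\Lambda=\frac1{\sigma\sqrt n}\max_{j\le n}\Big|\sum_{t<j}(a_t-g)\Big| .$$

The basic case is $a_t\equiv g$, where $\Lambda=0$.

We write $\bar x$ for the sample mean, $\Delta$ for the forward difference, $|\cdot|$ for the Euclidean norm, and $|h|_p$ for the $\ell^p$ norm of a sequence. For random variables, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The dot product is extended *bilinearly* to $\mathbb C^d$.

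### 2.2 The vector epsilon algorithm

With $v^{-1}=v/|v|^2$, VEA builds the table

$$\epsilon_{-1}^{(t)}=0,\qquad \epsilon_0^{(t)}=x_t,\qquad \epsilon_{j+1}^{(t)}=\epsilon_{j-1}^{(t+1)}+\big(\epsilon_j^{(t+1)}-\epsilon_j^{(t)}\big)^{-1}. \tag{2}$$

Its output is $\epsilon=\epsilon_{2k}^{(0)}$. We use the following form of the determinantal formula of Graves-Morris and Jenkins.

**Theorem 2.1** ([6, 7]; see also [8]). *Let $\Gamma$ be the skew-symmetric matrix with $\Gamma_{tj}=\sum_{l=j}^{t-1}\Delta x_l\cdot\Delta x_{t+j-1-l}$ for $0\le j<t\le2k$. Suppose that the table (2) exists and that the linear system*

$$\sum_{t=0}^{2k}q_t\Gamma_{tj}=0\quad(0\le j<2k),\qquad \sum_{t=0}^{2k}q_t=1 \tag{3}$$

*is nonsingular. Then $\epsilon=\sum_tq_tx_t$.*

Both hypotheses hold on an open set of full measure. For the table, induction shows that $\epsilon_j^{(t+1)}$ is an injective function of $x_{t+j+1}$, on which $\epsilon_j^{(t)}$ does not depend. For (3), the determinant is a polynomial in $x$. It is nonzero when $\Delta x_{k-1}$ is the only nonzero difference, since the system then reads $q_0=\dots=q_{2k-1}=0$, $q_{2k}=1$.

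We identify coefficient sequences with polynomials, so $q(z)=\sum q_tz^t$, and we write $\langle q,v\rangle=\sum q_tv_t$. Translating or scaling the data leaves $q$ unchanged. The normalized error is

$$\tau=\sqrt{n/d}\;|\epsilon-g|/\sigma .$$

## 3 Proposed Approach

We first bound the *square* of the error by a linear expression in $q$. We then show that $q$ is rarely much larger than the *first power* of the normalized error. Together these facts bound the error.

### 3.1 A quadratic identity

Extend $x_t$ by zero to all integers and put $LP=\sum_tP_tx_t$. For polynomials $P,R$, define

$$[P,R](z,w)=\frac{P(z)R(w)-P(w)R(z)}{z-w}=\sum_{t,s}\beta_{ts}z^tw^s,\qquad \Omega(P,R)=\sum_{t,s}\beta_{ts}\,x_t\cdot x_s .$$

A *test polynomial* is a real polynomial $r$ of degree less than $n$. It may depend on the data. We associate with it $\rho=(z-1)r$ and

$$u_j=\sum_s\rho_sx_{s+j},\qquad U(\theta)=\sum_{j\in\mathbb Z}\operatorname{sgn}(j+\tfrac12)\,u_je^{-ij\theta}.$$

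We also put $X(\theta)=\sum_tx_te^{-it\theta}$.

**Lemma 3.1.** *For every test polynomial,*

$$r(1)|\epsilon|^2=2\,\epsilon\cdot Lr+\Omega(q,\rho),\qquad \Omega(q,\rho)=\frac1{2\pi}\int_{-\pi}^{\pi}q(e^{i\theta})e^{-i\theta}\,X(\theta)\cdot U(\theta)\,d\theta. \tag{4}$$

The sign change at $j=0$ makes $U$ decay slowly, even for smooth $r$. We remove this obstruction by choosing $r$ so that $u$ vanishes there.

**Lemma 3.2.** *If $\ell\ge2$ and $u_0=\dots=u_{\ell-2}=0$, then $|U(\theta)|\le C_\ell|\theta|^{-\ell}\sum_j|\Delta^\ell u_j|$ for $0<|\theta|\le\pi$.*

### 3.2 The size of the weights

The weights are tied to the sensitivity of the output.

**Lemma 3.3.** *Let $M(z)=\sum_tz^t\,\partial\epsilon/\partial x_t$, a $d\times d$ matrix polynomial. For almost every $x$, we have $M(z)^\top M(z)=q(z)^2I$ for all $z\in\mathbb C$.*

Large weights therefore mean that $x\mapsto\epsilon$ expands volume, which makes a small error unlikely. The next lemma quantifies this with no loss in $n$.

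**Lemma 3.4.** *Let $v^1,\dots,v^m\in\mathbb C^n$, $m\le d$, be deterministic geometric sequences $(c\zeta^t)_{t<n}$ of norm $\sqrt n$, orthogonal for the Hermitian inner product. Put $Q=(\sum_j|\langle q,v^j\rangle|^2)^{1/2}$. Under (1), for all $T,\gamma>0$,*

$$\mathbb E\big[Q^d\,\mathbf 1_{\tau\le T}\big]\le(CT)^d,\qquad \big\|(1+\tau)^{-1-\gamma}Q\big\|_d\le C_\gamma ,$$

*where $C$ is absolute and $C_\gamma$ depends only on $\gamma$.*

## 4 Theoretical analysis

### 4.1 Three-point window

We begin with a case that can be computed exactly. Recall that the sample mean has mean squared error $\sigma^2d/n$ when $a_t\equiv g$.

**Proposition 4.1.** *If $k=1$, $a_t\equiv g$ and $d\ge3$, then*

$$\mathbb E|\epsilon-g|^2=\frac{\sigma^2d}{3}\Big(1+\frac{d-1}{d(d-2)}\Big).$$

The formula has a pole at $d=2$, and its ratio to the error of the mean tends to one as $d$ grows. Both features persist for all windows.

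### 4.2 Arbitrary windows in fixed dimension

**Theorem 4.1.** *Let $d\ge1$ and $0<p<d$. There is $C=C(d,p)$ such that, for every $k\ge1$, every model (1) and every $g$,*

$$\|\xi_0\|_p\,\frac{\sigma}{\sqrt n}\ \le\ \|\epsilon-g\|_p\ \le\ C(1+\Lambda)^4\frac{\sigma}{\sqrt n}.$$

*In all these cases $\mathbb E|\epsilon-g|^d=\infty$.*

Only a part of the noise needs to be Gaussian.

**Corollary 4.1.** *Let $x_t=g+\nu_t+\sigma\xi_t$ for $t\ge0$, where the process $\nu$ is independent of $\xi$ and*

$$\sup_n\Big\|n^{-1/2}\max_{j\le n}\Big|\sum_{t<j}\nu_t\Big|\,\Big\|_{4d}<\infty .$$

*Then $\|\epsilon_{2k}^{(0)}-g\|_p=O(k^{-1/2})$ for all $0<p<d$. Hence $\epsilon_{2k}^{(0)}\to g$ in probability, and almost surely if $d\ge3$.*

### 4.3 Efficiency in high dimension

**Theorem 4.2.** *There is an absolute constant $C$ such that, if $a_t\equiv g$, then for all $d\ge3$ and all $k\ge1$,*

$$\mathbb E|\epsilon-g|^2=\frac{\sigma^2d}{n}+\mathbb E|\epsilon-\bar x|^2\ \le\ \Big(1+C\,\frac{\log d}{d^{1/6}}\Big)\frac{\sigma^2d}{n}.$$

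No relation between $n$ and $d$ is assumed. The leading constant is optimal, because the lower bound in Theorem 4.1 holds for every translation-equivariant estimator.

## 5 Examples

The following are consequences of Sec 4; we report no numerical experiments.

**Gradient blocks.** AGE uses $k=3$. On a large block with constant signal and isotropic Gaussian noise, VEA reduces the mean squared noise by a factor tending to $7$. On a block with one or two entries, its mean squared error is infinite. Applied coordinate by coordinate, it does not even have a mean. This gives a statistical reason for the clipping used in [9].

**Other noise.** Corollary 4.1 covers i.i.d. Gaussian noise with any nonsingular covariance, by taking $\sigma^2$ to be the least eigenvalue. By the inequalities of Burkholder and Doob, it also covers martingale differences $\nu_t$ with bounded moments of order $4d$.

**Cycling.** Along a bounded deterministic trajectory of constant-step gradient descent-ascent, the gradients telescope and have bounded partial sums. If they are observed with noise as in (1), long windows give an output of order $n^{-1/2}$ in probability, even when the gradients stay large. Thus VEA estimates the mean gradient over the cycle, rather than the next gradient.

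## 6 Conclusion

VEA averages noise at the optimal rate in every dimension, has finite variance exactly from dimension three on, and loses asymptotically nothing against the sample mean in high dimension. We do not claim that the rate $d^{-1/6}\log d$ is sharp; Proposition 4.1 gives only a lower bound of order $1/d$. Our results concern the extrapolation step. They do not establish convergence of AGE itself, where past noise changes the future signal.

## A Appendix

Throughout, we translate and scale so that $g=0$ and $\sigma=1$.

### A.1 Algebraic lemmas

*Proof of Lemma 3.1.* For $t>s$ we have $\Omega(z^t,z^s)=\sum_{l=s}^{t-1}x_l\cdot x_{t+s-1-l}$. Also $[(z-1)P,(z-1)R]=(z-1)(w-1)[P,R]$. Hence (3) says that

$$q(1)=1,\qquad \Omega\big((z-1)q,(z-1)P\big)=0\quad\text{whenever }\deg P<2k. \tag{5}$$

Direct expansion gives $[(z-1)P,R]-[P,(z-1)R]=P(z)R(w)+P(w)R(z)$, so

$$\Omega((z-1)P,R)-\Omega(P,(z-1)R)=2\,LP\cdot LR. \tag{6}$$

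Taking $P=R=q$ and using skew-symmetry yields $\Omega((z-1)q,q)=|\epsilon|^2$. Since $r-r(1)q$ is divisible by $z-1$, equation (5) gives $\Omega((z-1)q,r)=r(1)|\epsilon|^2$. Now (6) with $P=q$, $R=r$ is the first identity.

For the second, note that for all $t,s\ge0$,

$$\Omega(z^t,z^s)=\Big(\sum_{l<t}-\sum_{l<s}\Big)x_l\cdot x_{t+s-1-l}.$$

The substitution $l\mapsto t+s-1-l$ turns the range $l<s$ into $l\ge t$. Thus $\Omega(z^t,\rho)$ equals

$$\kappa_t=\sum_s\rho_s\sum_l\operatorname{sgn}(t-l-\tfrac12)\,x_l\cdot x_{t+s-1-l}. \tag{7}$$

Putting $j=t-1-l$ shows that $\sum_{t\in\mathbb Z}\kappa_te^{-it\theta}=e^{-i\theta}X\cdot U$. Integrating against $q(e^{i\theta})$ completes the proof. □

*Proof of Lemma 3.2.* Let $v_j=u_j\mathbf 1_{j\ge0}$. Then $\Delta^\ell v_j$ equals $\Delta^\ell u_j$ for $j\ge0$ and vanishes for $j\le-2$. Moreover,

$$\Delta^\ell v_{-1}=u_{\ell-1}=\Delta^{\ell-1}u_0=-\sum_{j\ge0}\Delta^\ell u_j .$$

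Since $U$ is the Fourier transform of $2v-u$, we get $|e^{i\theta}-1|^\ell|U(\theta)|\le5\sum_j|\Delta^\ell u_j|$. □

*Proof of Lemma 3.3.* First take $z=0$, and embed $\mathbb R^d$ in $\mathbb R^{d+1}$. By (2), the map $x_0\mapsto\epsilon$ is a composition of isometries and inversions, so its derivative is a scalar multiple of an orthogonal matrix. On $\mathbb R^d$ this derivative is $M(0)$. Moving $x_0$ in the extra direction changes the inner products, and hence $q$, only to second order. The derivative in that direction is therefore multiplication by $q_0$. This proves $M(0)^\top M(0)=q(0)^2I$.

For real $\zeta\ne1$, put $\psi(z)=(z-\zeta)/(1-\zeta)$ and $\tilde x_t=L(\psi^t)$ for $0\le t<n$. This is an invertible linear change of data, and

$$\Omega_x(P\circ\psi,R\circ\psi)=\psi'\,\Omega_{\tilde x}(P,R)$$

for degrees at most $n$. As $\psi(1)=1$, equation (5) gives $q=\tilde q\circ\psi$ and $\epsilon(x)=\epsilon(\tilde x)$ on an open set of full measure. Adding $\zeta^th$ to every $x_t$ adds $h$ to $\tilde x_0$ and leaves the other $\tilde x_t$ fixed. Hence $M(\zeta)=\tilde M(0)$ and $q(\zeta)=\tilde q(0)$, which proves the identity at $\zeta$. Both sides are polynomials of degree at most $4k$, so $4k+1$ values of $\zeta$ suffice. □

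### A.2 Proof of Lemma 3.4

Let $V\subset\mathbb R^n$ be spanned by the real and imaginary parts of the $v^j$, and let $W=V\otimes\mathbb R^d$. Let $D$ be the derivative of $\epsilon$ restricted to $W$, and put $J=\det(DD^\top)^{1/2}$.

**Step 1: the Jacobian dominates the weights.** Put $N_j=n^{-1/2}\sum_tv^j_t\,\partial\epsilon/\partial x_t$. Bessel's inequality gives $DD^\top\succeq\sum_jN_jN_j^*$. By Lemma 3.3, $|\det N_j|^{2/d}=|\langle q,v^j\rangle|^2/n$. Minkowski's determinant inequality now gives

$$J\ge(Q/\sqrt n)^d. \tag{8}$$

**Step 2: restriction to a random sphere.** We adapt the random-circle argument of Kane [11]. Let $\xi^\perp$ be the component of $\xi$ orthogonal to $W$. Let $G:\mathbb R^{d+1}\to W$ be an independent standard Gaussian matrix. Put

$$x(s)=a+\xi^\perp+Gs,\qquad \Psi(s)=\epsilon(x(s)),\qquad s\in\mathbb S^d .$$

For fixed $s$, the vector $x(s)$ has law (1) and is independent of $G|_{s^\perp}$. So the conditional mean of $|\det d\Psi(s)|$ given $x(s)$ is $J(x(s))e_d$, where $e_d$ is the mean absolute determinant of a standard Gaussian $d\times d$ matrix. From $e_d=\prod_{j\le d}\mathbb E\chi_j$ one obtains $e_d\operatorname{vol}(\mathbb S^d)=2(2\pi)^{d/2}$.

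Suppose that every $y\in\mathbb R^d$ has at most $N$ preimages at which (3) and $d\Psi$ are nonsingular. The area formula then gives, for $b>0$,

$$2(2\pi)^{d/2}\,\mathbb E[J\mathbf 1_{|\epsilon|\le b}]\le N\operatorname{vol}\{|y|\le b\}\le N(Cb/\sqrt d)^d. \tag{9}$$

**Step 3: a preimage count independent of $n$.** Write (3) at $x(s)$ as $A(s)q=e$. Fix $s^0\in\mathbb S^d$. Almost surely $A_0=A(s^0)$ is invertible. We have

$$x_t(s)-x_t(s^0)=\sum_\zeta\zeta^th_\zeta(s),$$

with at most $2d$ complex nodes $\zeta$ and affine maps $h_\zeta$ into $\mathbb C^d$. Write $L_s,\Omega_s$ for the forms of $x(s)$. Let $P_\zeta(z)=(P(z)-P(\zeta))/(z-\zeta)$, so that $[P,R](\zeta,\cdot)=R(\zeta)P_\zeta-P(\zeta)R_\zeta$. Since $[P,R]$ is symmetric in its two variables,

$$\Omega_s(P,R)-\Omega_{s^0}(P,R)=\sum_\zeta\big(R(\zeta)\lambda_\zeta(P)-P(\zeta)\lambda_\zeta(R)\big),\qquad \lambda_\zeta(P)=h_\zeta(s)\cdot(L_s+L_{s^0})P_\zeta .$$

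Consequently $A(s)=A_0+B_1(s)B_2(s)$, where the inner dimension is $m'\le4d$ and all entries of $B_1,B_2$ are polynomials of degree at most two.

Introduce $w\in\mathbb C^{m'}$, put $q(s,w)=A_0^{-1}(e-B_1(s)w)$, and consider

$$w=B_2(s)q(s,w),\qquad \sum_tq_t(s,w)x_t(s)=y,\qquad s\cdot s=1 .$$

This is a square system of at most $5d+1$ equations, each of degree at most five. Its first block is linear in $w$, with determinant $\det A(s)/\det A_0$. Where this is nonzero, the block determines $w$ holomorphically and forces $q(s,w)=A(s)^{-1}e$. Each preimage counted in Step 2 therefore gives an isolated complex solution. By Bézout's inequality we may take $N=5^{5d+1}$.

Now (8) and (9) with $b=T\sqrt{d/n}$ prove the first assertion. The event $2^j\le1+\tau<2^{j+1}$ contributes at most $C2^{-j\gamma}$ to the norm in the second assertion. Summing over $j\ge0$ finishes the proof. □

### A.3 Fixed dimension

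*Proof of Proposition 4.1.* Put $b=x_0-x_1$ and $c=x_2-x_1$. By (2), $\epsilon=x_1+(|b|^2c+|c|^2b)/|b+c|^2$. The vectors $v=(c-b)/\sqrt2$ and $w=(b+c)/\sqrt6$ are standard Gaussian, and $v,w,\bar x$ are independent. Substitution gives

$$\epsilon-\bar x=-\frac1{\sqrt{24}}\Big(w+\frac{2(v\cdot w)v-|v|^2w}{|w|^2}\Big).$$

The fraction has norm $|v|^2/|w|$, and $\mathbb E|w|^{-2}=1/(d-2)$. Hence

$$24\,\mathbb E|\epsilon-\bar x|^2=d+\frac{d(d+2)}{d-2}+2(2-d)=\frac{8(d-1)}{d-2}.$$

Adding $\mathbb E|\bar x|^2=d/3$ proves the claim. □

*Proof of Theorem 4.1.* Constants in this proof depend on $d$ and $p$.

**Lower bound.** By translation equivariance, $\epsilon-\bar\xi$ is a function of $(\xi_t-\bar\xi)_t$, so it is independent of $\bar\xi$. Shifting a centered Gaussian cannot increase its probability of lying in a centered ball [1]. Thus $\|\epsilon\|_p\ge\|\bar\xi\|_p=\|\xi_0\|_p/\sqrt n$.

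**The $d$-th moment.** Fix generic $x_0,\dots,x_{2k-1}$. By (2), $\epsilon$ is a Möbius transformation of $x_{2k}$. We claim that $\epsilon_j^{(2k-j)}\to\epsilon_{j-2}^{(2k-j)}$ as $x_{2k}\to\infty$, for $1\le j\le2k$. This is clear for $j=1$. The inductive step follows from (2) and the relation

$$\big(\epsilon_{j-2}^{(t+1)}-\epsilon_j^{(t)}\big)^{-1}=\epsilon_{j-1}^{(t)}-\epsilon_{j-1}^{(t+1)} .$$

So the transformation sends $\infty$ to a finite point. It therefore has a finite pole $x^*$, near which $|\epsilon|$ is comparable to $|x_{2k}-x^*|^{-1}$. The $d$-th power of this function is not locally integrable in $\mathbb R^d$.

**Upper bound, Step 1: preliminaries.** Choose $0<\gamma\le1/4$ with $p'=p/(1-\gamma)<d$. Define $p''$ by $1/p''=1/p'-1/d$, and fix an integer $H>2p''$. Put

$$S=1+n^{-1/2}\max_{j\le n}\Big|\sum_{t<j}x_t\Big| .$$

Doob's inequality gives $\|S\|_{6p''}\le C(1+\Lambda)$. For finitely supported $h$, summation by parts gives

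$$\Big|\sum_th_tx_t\Big|\le\sqrt n\,S\,|\Delta h|_1 . \tag{10}$$

**Step 2: the test polynomial.** Suppose that $n\ge n_0(d,p)$ is large. Fix a nonzero smooth $\varphi\ge0$ supported in $[1/3,2/3]$, and let $N=\lfloor n/(H(2d+1))\rfloor$. Define

$$r^m_t=\frac{\varphi(t/N-m)}{\sum_s\varphi(s/N)},\qquad 0\le m<H(2d+1).$$

Then $r^m(1)=1$ and $|\Delta^\ell r^m|_1\le Cn^{-\ell}$ for $\ell\le5$. Let $u^m$ be the sequence associated with $r^m$, and put

$$b_m=\big(n^{3/2}(u^m_0+u^m_1),\ n^{5/2}(u^m_1-u^m_0)\big)\in\mathbb R^{2d}.$$

By (10), $|b_m|\le CS$. The $b_m$ are independent Gaussian vectors, since they use disjoint observations. The two halves of $b_m$ are uncorrelated, because $u_0^m$ and $u_1^m$ have the same scalar covariance. The coordinate variances of the halves tend to positive multiples of $\int\varphi'^2$ and $\int\varphi''^2$. Thus $\operatorname{Cov}(b_m)\succeq C^{-1}I$.

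Split the points into $H$ groups of $2d+1$. Each group almost surely spans a simplex. Conditioning on all vertices but one shows that its least altitude is below $\delta$ with probability at most $C\delta$. Select the group whose least altitude $h_*$ is largest, and put $Y=1+1/h_*$. Independence gives $\mathbb P(h_*<\delta)\le(C\delta)^H$, so $\|Y\|_{2p''}\le C$.

Let $\alpha_m$ be the barycentric coordinates of the origin with respect to the selected simplex. Each $|\alpha_m|$ is the distance from the origin to a facet hyperplane divided by an altitude, so $|\alpha_m|\le CSY$. The polynomial $r=\sum\alpha_mr^m$ satisfies

$$r(1)=1,\qquad u_0=u_1=0,\qquad |\Delta^\ell r|_1\le CSYn^{-\ell}\quad(\ell\le5).$$

**Step 3: the estimate.** By (10),

$$|Lr|\le CS^2Yn^{-1/2},\qquad |X(\theta)|\le\sqrt n\,S(2+n|\theta|),\qquad |\Delta^\ell u_j|\le CS^2Yn^{-\ell-3/2}\quad(\ell\le3).$$

The sequence $u$ is supported in $[-n,n]$. The triangle inequality and Lemma 3.2 with $\ell=3$ give $|U(\theta)|\le CS^2Yn^{-1/2}(1+n|\theta|)^{-3}$. Inserting these bounds into (4) yields

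$$\tau^2\le CS^3Y(\tau+Z),\qquad Z=\int_{-\pi}^{\pi}|q(e^{i\theta})|\frac{n\,d\theta}{(1+n|\theta|)^2}. \tag{11}$$

For $n<n_0$, inequality (11) holds with $Y=1$, by taking $r=1$ in (4) and enlarging $C$.

The weight in $Z$ has total mass at most $2$. By Lemma 3.4 with $m=1$ and Minkowski's integral inequality, $\tilde Z=(1+\tau)^{-1-\gamma}Z$ satisfies $\|\tilde Z\|_d\le C$. From (11),

$$(1+\tau)^{1-\gamma}\le CS^3Y(1+\tilde Z).$$

By Hölder's inequality, the right side has $L^{p'}$ norm at most $C(1+\Lambda)^3$. Since $3/(1-\gamma)\le4$, we obtain $\|\tau\|_p\le C(1+\Lambda)^4$. □

*Proof of Corollary 4.1.* Apply Theorem 4.1 conditionally on $\nu$ and integrate, using $4p<4d$. For $d\ge3$, take $2<p<3$ and apply Markov's inequality and the Borel–Cantelli lemma. □

### A.4 High dimension

*Proof of Theorem 4.2.* All constants are now absolute. Put

$$\mathcal E=\tfrac nd\,\mathbb E|\epsilon-\bar x|^2,\qquad \mu=\|1+\tau\|_2^{5/4},\qquad K=d^{1/3},\qquad \delta=d^{-1/6}\log d .$$

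The first two quantities are finite by Theorem 4.1. Since $\bar x$ and $\epsilon-\bar x$ are independent, $\mathbb E\tau^2=1+\mathcal E$, which is the stated equality. Theorem 4.1 handles any bounded range of $d$, so we assume that $d$ is large. It suffices to prove

$$\mathcal E\le C\delta\mu . \tag{12}$$

Indeed, $\mu\le C(1+\mathcal E)^{5/8}$, so (12) gives first $\mathcal E\le C$ and then $\mathcal E\le C\delta$.

We repeatedly use Lemma 3.4 with $\gamma=1/4$, together with Hölder's inequality in the form

$$\mathbb E|ZZ'|\le\mu\,\|(1+\tau)^{-5/4}Z\|_3\,\|Z'\|_{24}. \tag{13}$$

Write $\theta=2\pi\omega/n$ and $h(\omega)=\|(1+\tau)^{-5/4}q(e^{i\theta})\|_3$. Then $h\le C$. If $n\ge d$, the frequencies $\omega,\omega+1,\dots,\omega+d-1$ give orthogonal sequences, so Lemma 3.4 also gives $\sum_{j=0}^{d-1}h(\omega+j)^3\le C$. In that case,

$$\int_Ih\,d\omega\le Cd^{2/3}\quad\text{for every interval }I\text{ of length }d. \tag{14}$$

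**Step 1: short windows.** Suppose that $n<K$. Take $r_t=1/n$, so that $\rho=(z^n-1)/n$. Write $x_t=\sum_{\zeta^n=1}y_\zeta\zeta^t$ on the window. At pairs of $n$-th roots of unity, $[q,\rho]$ vanishes off the diagonal and equals $-q(\zeta)/\zeta$ on it. Since $y_1=\bar x$, Lemma 3.1 becomes

$$|\epsilon-\bar x|^2=-\sum_{\zeta^n=1,\ \zeta\ne1}\zeta^{-1}q(\zeta)\,y_\zeta\cdot y_\zeta .$$

As $n$ is odd, each $y_\zeta\cdot y_\zeta$ here is a sum of $d$ independent centered terms, and its $L^{24}$ norm is at most $C\sqrt d/n$. By (13), $\mathcal E\le C\mu n/\sqrt d\le C\delta\mu$. From now on $n\ge K$.

**Step 2: mean and fluctuation.** For a deterministic real sequence $f$ supported in $\{1,\dots,n-1\}$, use the test

$$r_t=\tfrac12(f_t+f_{t+1}),\qquad \rho_s=\tfrac12(f_{s-1}-f_{s+1}),\qquad r(1)=\textstyle\sum_tf_t .$$

In (7), only the terms with $2l=t+s-1$ have nonzero mean. The resulting sum telescopes:

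$$\mathbb E\kappa_t=d\sum_{\substack{s:\ t+s\text{ odd}\\1\le t+s\le2n-1}}\operatorname{sgn}(t-s)\rho_s=-d\big(f_t+\tfrac12f_{-t}+\tfrac12f_{2n-t}\big). \tag{15}$$

Put $\Phi_f(\omega)=d^{-1}e^{-i\theta}(X\cdot U-\mathbb E\,X\cdot U)$. Then

$$\tfrac nd\,\Omega(q,\rho)=-n\langle q,f\rangle+\int_{-n/2}^{n/2}q(e^{i\theta})\Phi_f(\omega)\,d\omega. \tag{16}$$

The coefficient of $x_t$ in $U$ is $e^{-it\theta}(\sum_{s\le t}-\sum_{s>t})\rho_se^{is\theta}$. Also, $X\cdot U$ is a sum of $d$ independent products of two Gaussian variables. Therefore

$$\|\Phi_f(\omega)\|_{48}\le\frac{Cn}{\sqrt d}\max_{I\text{ interval}}\Big|\sum_{s\in I}\rho_se^{is\theta}\Big| . \tag{17}$$

**Step 3: an almost uniform test.** Let $F(y)=(1-e^{-Ky})^3(1-e^{-K(1-y)})^3$ on $[0,1]$, and let $F=0$ elsewhere. Put $f^0_t=cF(t/n)$, with $c$ chosen so that $\sum f_t^0=1$. Superscripts will indicate the test to which $r,\rho,u,U$ belong.

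We have $n(1-12/K)\le\sum_tF(t/n)\le n$, so $1\le nc\le1+24/K$. Since $0\le r^0_t\le c$,

$$\tfrac nd\,\mathbb E|Lr^0|^2=n|r^0|_2^2\le nc,\qquad \tfrac nd\,\mathbb E|Lr^0-\bar x|^2=n|r^0|_2^2-1\le24/K. \tag{18}$$

On the window, $F(t/n)-1$ is a combination, with bounded coefficients, of 15 geometric sequences of norm at most $\sqrt{2n/K}$. As $q(1)=1$, Lemma 3.4 and (13) give

$$\mathbb E\big|nc-n\langle q,f^0\rangle\big|\le C\mu K^{-1/2}. \tag{19}$$

The function $F$ has a Lipschitz second derivative on $\mathbb R$. On $(0,1)$, we have $|F^{(j)}(y)|\le CK^j(e^{-Ky}+e^{-K(1-y)})$ for $j=1,2,3$. Hence

$$|\rho^0|_1\le\frac Cn,\qquad |\rho^0|_2^2\le\frac{CK}{n^3},\qquad |\Delta\rho^0|_1\le|\Delta^2f^0|_1\le\frac{CK}{n^2},\qquad |\Delta^2\rho^0|_\infty\le\frac{CK^3}{n^4}. \tag{20}$$

Summation by parts in (17) now gives

$$\|\Phi_{f^0}(\omega)\|_{48}\le Cd^{-1/2}\min(1,K/|\omega|). \tag{21}$$

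**Step 4: a correction for long windows.** Integrating (21) would cost a factor $\log n$. When $n>2d^4$, we avoid this by correcting the test so that $u_0=0$. When $n\le2d^4$, all sums over $m$ below are taken to be empty.

Let $\theta_l=2\pi l/n$ and $(c_{-1},c_0,c_1)=(1,-2,1)$. For $2d<m\le4d$, define

$$f^m_t=-\frac1{n^2}\sum_{j=-1}^1c_j\frac{\sin(t\theta_{3m+j})}{\sin\theta_{3m+j}}\qquad(0\le t\le n),$$

and $f^m_t=0$ otherwise. The formula vanishes at $t=-1,0,1,n-1,n,n+1$, and $\sum_tf^m_t=0$. For $0\le s\le n$,

$$\rho^m_s=n^{-2}\sum_jc_j\cos(s\theta_{3m+j})=-4n^{-2}\sin^2(\pi s/n)\cos(s\theta_{3m}).$$

These formulas, and geometric summation in (17), give for $|\omega|\le n/2$

$$|\Delta^2f^m|_1\le\frac{Cd}{n^2},\qquad |\Delta^2\rho^m|_\infty\le\frac{Cd^2}{n^4},\qquad \|\Phi_{f^m}(\omega)\|_{48}\le\frac{Cd^{-1/2}}{1+\big||\omega|-3m\big|}. \tag{22}$$

The $\rho^m$ use disjoint frequencies, so they are orthogonal on the window, with squared norm $3n^{-3}$. They vanish at $0$ and $n$ and are even under $s\mapsto n-s$, whereas $\rho^0$ is odd. Hence $u^0_0$ and the $2d$ vectors $u_0^m$ are independent isotropic Gaussians.

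Let $\alpha\in\mathbb R^{2d}$ be the least-norm solution of $\sum_m\alpha_mu^m_0=-u^0_0$. Its law is rotation invariant. By the standard identity for inverse Wishart quadratic forms, $|\alpha|^2$ is distributed as $\lambda\chi_d^2/\chi_{d+1}^2$, with independent chi-squares. Here $\lambda$ is the ratio of the coordinate variances of $u_0^0$ and $u_0^m$, and $\lambda\le CK$ by (20). For large $d$ it follows that

$$\|\alpha_m\|_{48}\le C\sqrt{K/d}. \tag{23}$$

Apply (4) and (16) to each deterministic test, and combine the identities with coefficients $1$ and $\alpha_m$. With $\Phi=\Phi_{f^0}+\sum_m\alpha_m\Phi_{f^m}$, we get

$$\begin{aligned}\tfrac nd|\epsilon-Lr^0|^2={}&\big(\tfrac nd|Lr^0|^2-nc\big)+\big(nc-n\langle q,f^0\rangle\big)\\&+\sum_m\alpha_m\big(\tfrac{2n}d\,\epsilon\cdot Lr^m-n\langle q,f^m\rangle\big)+\int_{-n/2}^{n/2}q(e^{i\theta})\Phi(\omega)\,d\omega .\end{aligned} \tag{24}$$

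**Step 5: the first three terms.** The first term of (24) has nonpositive mean by (18). The second contributes at most $C\mu d^{-1/6}$ by (19).

On the window, each $f^m$ is a combination of six unimodular geometric sequences with coefficients $O(1/(nd))$. Therefore

$$\big\|\sqrt{n/d}\,Lr^m\big\|_{48}\le C/d,\qquad \big\|(1+\tau)^{-5/4}n\langle q,f^m\rangle\big\|_3\le C/d .$$

By (13) and (23), the third term contributes at most $C\mu\sqrt{K/d}\le C\delta\mu$.

**Step 6: the integral.** By (13), the last term contributes at most $\mu\int h\|\Phi\|_{24}\,d\omega$.

Consider first $|\omega|\le d^4$. By (21), the part $\Phi_{f^0}$ contributes at most $CKd^{-1/2}\log d=C\delta$ to this integral. By (22) and (23),

$$\Big\|\sum_m\alpha_m\Phi_{f^m}(\omega)\Big\|_{24}\le\frac{C\sqrt K}{d}\sum_m\frac1{1+\big||\omega|-3m\big|}.$$

On $jd\le|\omega|<(j+1)d$, the last sum is $O(\log d)$ for $j<24$ and $O(1/j)$ for $j\ge24$. Applying (14) to each of these intervals bounds the contribution by $C\sqrt K\,d^{-1/3}\log d=C\delta$.

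The range $|\omega|>d^4$ occurs only when the correction is present. Then $u=u^0+\sum\alpha_mu^m$ has $u_0=0$, so Lemma 3.2 applies with $\ell=2$ to $U=U^0+\sum\alpha_mU^m$. By (20), (22) and (23),

$$\|X(\theta)\|_{96}\le C\sqrt{dn},\qquad \|\Delta^2u^m_j\|_{96}\le C\sqrt{dn}\,d^2n^{-4},\qquad 1+\sum_m\|\alpha_m\|_{48}\le Cd,$$

where the middle bound also holds for $m=0$. Summing over the $O(n)$ relevant indices $j$ gives

$$d^{-1}\|X\cdot U\|_{24}\le Cd^3/\omega^2 .$$

The means subtracted in the definition of $\Phi$ are controlled by (15). For each $m$, including $m=0$,

$$d^{-1}|\mathbb E\,X\cdot U^m|\le2\Big|\sum_tf_t^me^{it\theta}\Big|\le C\theta^{-2}|\Delta^2f^m|_1\le Cd/\omega^2 .$$

Hence $\|\Phi(\omega)\|_{24}\le Cd^3/\omega^2$, and this range contributes at most $C/d$.

Altogether, $\frac nd\mathbb E|\epsilon-Lr^0|^2\le C\delta\mu$. Combining this with the second bound in (18) proves (12). □

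### A.5 Related Work

The suggestion that VEA reduces gradient noise is due to He et al. [9]. The proof sketch of their stochastic result bounds the extrapolation error by a quantity that does not decrease with the window length. Wynn [17] and Smith, Ford and Sidi [15] study the propagation of small errors through the epsilon table. Recent surveys of extrapolation are [10, 13].

For scalar data, Padé approximation of noisy series has been studied by Gilewicz and Pindor [5], Barone [2], and Bessis and Perotti [3], mainly through the poles and zeros that noise creates. In optimization, the closest work is that of Scieur, d'Aspremont and Bach [14]. They analyze a different extrapolation method under noise, in which an explicit regularizer controls the weights and pulls them toward an average. Lemma 3.4 supplies control of the weights with no regularizer. We know of no earlier consistency theorem, moment threshold or efficiency bound for the epsilon algorithm under persistent noise that covers all window lengths.

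The linear system (3) is due to Graves-Morris and Jenkins [7]. The use of random spheres to turn a degree bound into a dimension-free Gaussian estimate follows Kane [11], who used circles for polynomial threshold functions.
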